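\documentclass[preprint,10pt]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,enumitem,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\dm}[1]{\langle #1\rangle}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\cv}{^{-1}}
\newcommand{\dn}{^{\downarrow}}
\newcommand{\Log}{\mathrm{Log}}
\newcommand{\Val}{\mathrm{Val}^2}
\newcommand{\hd}{\mathsf{hd}}
\newcommand{\tl}{\mathsf{tl}}
\newcommand{\rf}{\mathsf{f}}
\newcommand{\rg}{\mathsf{g}}
\newcommand{\rs}{\mathsf{s}}
\newcommand{\rt}{\mathsf{t}}
\newcommand{\re}{\mathsf{e}}
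\newcommand{\ra}{\mathsf{a}}
\newcommand{\rJ}{\mathsf{J}}
\newcommand{\rU}{\mathsf{U}}
\newcommand{\rP}{\mathsf{P}}
\newcommand{\pr}[2]{\ulcorner #1,#2\urcorner}

\begin{document}
\begin{frontmatter}

\title{Correspondence without Completeness:\\ Second-Order Logic in an Analytic Theory of Contact Algebras}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
It is shown in \cite{source} that every clopen-analytic modal inequality has a first-order correspondent on subordination algebras. This is the correspondence half of a Sahlqvist theorem. We prove that the completeness half fails, and we determine how badly. Working over Boolean algebras: we construct one clopen-analytic axiom, defining a finitely axiomatized elementary class of contact algebras, whose set of modal consequences is many-one equivalent to validity in full second-order logic; we show that this complexity is reached by the consequences at level $\Sigma_3$ of the diamond/box alternation hierarchy, whereas the $\Pi_3$ consequences of any recursively enumerable set of clopen-analytic axioms are recursively enumerable; finally, we prove that the problems whether an arbitrary inequality corresponds to a first-order sentence on subordination algebras, and whether it is slanted canonical, are also many-one equivalent to second-order validity. In particular, the full modal logic of a clopen-analytic axiom need not have a complete effective calculus, nor a computable faithful embedding into any recursively enumerable logic.
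\end{abstract}

\end{frontmatter}

\section{Introduction}

Input/output logic \cite{MvdT} represents a system of conditional norms as a binary relation between propositions. Region-based theories of space \cite{DV} describe a space by a binary relation between regions. As observed in \cite{wollic}, both lead to \emph{subordination algebras}. A subordination relation on an algebra $A$ induces modal operators whose values lie in the canonical extension of $A$, and not necessarily in $A$. These \emph{slanted} operators \cite{DRP} allow conditions on norms and on regions to be written as modal axioms. One then hopes to reason about such conditions with modal calculi, or with the embeddings into higher-order logic on which LogiKEy \cite{logikey} is built.

The starting point of the present paper is the work of De Domenico, Farjami, Manoorkar, Palmigiano, Panettiere and Wang \cite{source}. They introduce the class of \emph{clopen-analytic} inequalities, prove that each of them corresponds to a computable first-order condition on the algebras, and propose this as a route to faithful embeddings and to proof calculi. On Kripke frames, the modal consequences of an axiom with a first-order correspondent are always recursively enumerable (r.e.). It is therefore natural to ask whether the consequences of clopen-analytic axioms can be axiomatized, by whatever means.

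Two completeness results are known. De Rudder, Hansoul and Stetenfeld \cite[Theorems 2.5 and 2.6]{DRHS} obtain completeness when all modal substitution instances of the axioms are assumed. They also show that this is a real restriction, since validity on a subordination algebra is not closed under substitution. De Rudder and Palmigiano \cite[Theorem 4.1]{DRP} prove that analytic \emph{inductive} axioms are preserved under canonical extensions, so that their consequences are the theorems of the normal tense logic they generate. Neither result covers the class of \cite{source}.

In the present paper we answer the question in the negative. We construct a clopen-analytic axiom $\alpha$, all of whose models are contact algebras, such that consequence from $\alpha$ is many-one equivalent to validity in \emph{full second-order logic} (cf.~Theorem \ref{thm:main}). No single axiom can have a more complex set of consequences. The threshold in the alternation hierarchy, in which the clopen-analytic inequalities form the level $\Pi_2$, is exact: the $\Sigma_3$ consequences of $\alpha$ have second-order complexity, while the $\Pi_3$ consequences of an r.e.\ set of clopen-analytic axioms are r.e.\ (cf.~Theorem \ref{thm:pi3}). As an application, we determine the complexity of the correspondence problem for which \cite{source} gives a sufficient condition, and of the canonicity problem for which \cite{DRP} does. Over Boolean algebras, both are equivalent to second-order validity (cf.~Theorem \ref{thm:chagrova}).

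The closest precedent is Thomason's reduction of second-order logic to consequence on Kripke frames \cite{Th75}. There the variables range over all subsets of a frame, and the class of frames is necessarily non-elementary. Here the variables range over the elements of an algebra, and the class of algebras is defined by one first-order sentence. Our last result is a counterpart of Chagrova's theorem that first-order definability on Kripke frames is undecidable \cite{Chagrova}. For interpretations of second-order logic in much richer topological languages, see Gurevich \cite{Gurevich}.

The main difficulty is that a modal formula cannot say that two points are different. We overcome it by using the gap between continuous and arbitrary colourings of a graph on a Stone space. Colourability entered modal logic with Hughes \cite{Hughes}, and this gap was exploited by Hodkinson and Venema \cite{HV} to study canonicity. We combine it with the colour reduction of Cole and Vishkin \cite{CV} to exclude infinite chains of a certain relation. We then arrange that any false claim that two points differ produces such a chain.

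\paragraph{Structure of the paper} Section \ref{sec:prelim} fixes notation and recalls the facts we need. Section \ref{sec:main} proves the main theorem in six steps, and Section \ref{sec:ex} illustrates it. Section \ref{sec:pi3} embeds the $\Pi_3$ consequences into first-order logic. Section \ref{sec:chagrova} treats correspondence and canonicity. Section \ref{sec:concl} discusses the scope of the results and further questions.

\section{Preliminaries}\label{sec:prelim}

\subsection{Subordination algebras and their spaces}

A \emph{subordination relation} on a Boolean algebra $A$ is a binary relation $\prec$ such that $\{b\mid a\prec b\}$ is a filter and $\{b\mid b\prec a\}$ is an ideal, for every $a\in A$. A \emph{subordination algebra} is a Boolean algebra with finitely many subordination relations. These are the Boolean spd-algebras of type $(n,0,0)$ of \cite[Definition 2.4]{source}. A \emph{contact algebra} has a single relation, for which $a\prec b$ implies both $a\leq b$ and $\neg b\prec\neg a$.

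By a \emph{space} we mean a Stone space $S$ with finitely many closed binary relations. Its clopen sets form a subordination algebra, in which a relation $R$ gives
\[a\prec b\quad\text{iff}\quad R\cv[a]\subseteq b.\]
Every subordination algebra arises in this way from its space of ultrafilters (cf.~\cite{Celani}, \cite[Theorem 1.7]{DRHS}). Contact algebras correspond to \emph{contact spaces}, which have one reflexive and symmetric relation.

We write $R;R'$ for composition, with $R$ applied first. We use the following standard facts about Stone spaces without further mention. Converses and composites of closed relations are closed, and so are images of closed sets under closed relations. A function with closed graph is continuous. Disjoint closed sets are separated by a clopen set. Hence every clopen subset of a closed subspace is the trace of a clopen set.

\subsection{The modal logic of subordination algebras}

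Formulas are built from variables by the Boolean connectives and, for each relation symbol $R$, the \emph{diamonds} $\dm{R}$ and $\dm{R\cv}$. Their duals $[R]$ and $[R\cv]$ are the \emph{boxes}. The operators $\Diamond$ and $\blacksquare$ of \cite{source} are $\dm{R}$ and $[R\cv]$. We identify an inequality $\varphi\leq\psi$ with the formula $\varphi\to\psi$.

Formulas are evaluated in the canonical extension of a subordination algebra, under assignments into the algebra itself \cite[Section 2.4]{source}. Dually (cf.~\cite[Proposition 1.14 and Definition 2.2]{DRHS}), a \emph{valuation} on a space $S$ assigns \emph{clopen} sets to the variables, and the truth set $\sem{\varphi}\subseteq S$ is given by Kripke semantics. A formula is \emph{valid} in $S$ if it holds at all points under all valuations, and \emph{satisfiable} in $S$ if its negation is not valid. We do not distinguish a variable-free formula from its truth set. For a set $\Gamma$ of formulas, let
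\[\Log(\Gamma):=\{\varphi\mid \varphi\text{ is valid in every subordination algebra which validates }\Gamma\}.\]
A formula is \emph{slanted canonical} \cite{DRP} if, whenever it is valid in a space, it holds everywhere under all assignments of arbitrary subsets to the variables.

A subset $Z\subseteq S$ is \emph{invariant} if it is closed under all the relations and their converses. If $Z$ is invariant and topologically closed, then it is a space, truth at its points is the same in $Z$ and in $S$, and $Z$ validates every formula valid in $S$.

\subsection{Analytic axioms and alternation}

We classify formulas by their negation normal forms. The class $\Sigma_0=\Pi_0$ consists of the Boolean terms. The class $\Sigma_{k+1}$ is the closure of $\Pi_k$ under $\wedge$, $\vee$ and diamonds, and $\Pi_{k+1}$ is the closure of $\Sigma_k$ under $\wedge$, $\vee$ and boxes. Negation exchanges $\Sigma_k$ and $\Pi_k$, and $\Sigma_k\cup\Pi_k\subseteq\Sigma_{k+1}\cap\Pi_{k+1}$. Truth sets of $\Sigma_1$ formulas are closed, and those of $\Pi_1$ formulas are open.

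In the Boolean signature, every Boolean connective is both a Skeleton node and a PIA node of \cite[Table 1]{source}. The nodes $+\Diamond,-\blacksquare$ are only Skeleton, and $-\Diamond,+\blacksquare$ are only PIA. Hence $\varphi\leq\psi$ is \emph{clopen-analytic} \cite[Definition 2.11]{source} exactly when $\varphi\to\psi$ is $\Pi_2$. The reader may take this as the definition. Finitely many such axioms can be replaced by their conjunction.

\begin{theorem}[{\cite[Theorem 3.1]{source}}]\label{thm:source}
From a clopen-analytic inequality one can compute a first-order \emph{correspondent}, that is, a first-order sentence true in exactly those subordination algebras which validate the inequality.
\end{theorem}

A \emph{word} is a composite of relation symbols, their converses, and tests $\varphi?$ with $\varphi$ variable-free. The test $\varphi?$ denotes the identity on $\sem{\varphi}$, and $1:=\top?$. We put $\dm{\varphi?}\psi:=\varphi\wedge\psi$ and $\dm{w;w'}\psi:=\dm{w}\dm{w'}\psi$.

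\begin{lemma}\label{lem:incl}
Let the tests of $w$ be $\Sigma_2$ and those of $w'$ be $\Sigma_1$. The formula $\dm{w}p\to\dm{w'}p$, denoted $w\sqsubseteq w'$, is $\Pi_2$. It is valid in a space iff the relation $w$ is included in the relation $w'$.
\end{lemma}
\begin{proof}
The antecedent is $\Sigma_2$ and the consequent is $\Sigma_1$. Inclusion clearly implies validity. If $y\in w[x]\setminus w'[x]$, let $p$ be a clopen set which contains $y$ and misses the closed set $w'[x]$. Then the formula fails at $x$.
\end{proof}

\subsection{Second-order logic}\label{ssec:sol}

Let $\Val$ be the set of second-order sentences which are valid under the standard semantics. This set is not r.e., nor definable in $k$th-order arithmetic for any $k$. Every set of natural numbers with a parameter-free $\Pi_2$ definition in the L\'evy hierarchy of set theory is many-one reducible to $\Val$ \cite{Vaananen}. This applies to every definition of the form
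\begin{equation}\label{eq:levy}
\text{``for all limit ordinals }\xi>\omega,\ \ (V_\xi,\in)\models\Phi(n)\text{''}.
\end{equation}
Such a $V_\xi$ contains, with each subordination algebra, its space and the power set of that space. So it evaluates correctly both the modal formulas and the first-order sentences on the algebra. In particular, $\Log(\alpha)$ is many-one reducible to $\Val$ for every formula $\alpha$.

\section{Incompleteness}\label{sec:main}

The present section is devoted to the following theorem.

\begin{theorem}\label{thm:main}
There is a clopen-analytic inequality $\alpha$ in the language of Boolean algebras with one subordination relation, valid only in contact algebras, and there is a computable map $\theta\mapsto\theta^\flat$ from second-order sentences to $\Sigma_3$ formulas, such that
\[\theta\in\Val\quad\text{iff}\quad\theta^\flat\in\Log(\alpha).\]
Hence $\Log(\alpha)$ and $\Log(\alpha)\cap\Sigma_3$ are many-one equivalent to $\Val$.
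\end{theorem}

Step 1 reduces second-order logic to first-order logic on Stone spaces with continuous maps. Steps 2--5 interpret the latter using analytic axioms in several relations. Step 6 encodes these relations in one contact relation.

\paragraph{Step 1 (from second-order logic to Stone spaces)}

\begin{definition}
A \emph{pairing space} is a nonempty Stone space $X$ with continuous maps $\hd,\tl,\rf,\rg\colon X\to X$ such that $(\hd,\tl)\colon X\to X^2$ is onto.
\end{definition}

For an infinite set $I$, let $X_I$ be the power set of $I$ with the product topology. Choose a homeomorphism $(\hd,\tl)\colon X_I\to X_I^2$ and a bijection $\pi\colon I^2\to I$. Put $\rf z:=\hd\, z\cap\tl\, z$ and $\rg z:=\pi[\hd\, z\times\tl\, z]$. Then $X_I$ is a pairing space.

\begin{lemma}\label{lem:star}
From a second-order sentence $\theta$ one can compute a first-order sentence $\theta^*$ in the symbols $\hd,\tl,\rf,\rg$ such that:
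\begin{enumerate}
\item if $I$ is infinite and $\theta$ has a model of size at most $|I|$, then $X_I\models\theta^*$;
\item if $\theta^*$ holds in a pairing space $X$, then $\theta$ has a model of size at most $|X|$.
\end{enumerate}
\end{lemma}
\begin{proof}
Relativize $\theta$ to a nonempty subset, and quantify existentially over this subset and over the nonlogical symbols. The resulting sentence holds in a set $I$ iff $\theta$ has a model of size at most $|I|$. Given a bijection $\pi\colon I^2\to I$, relations on $I$ are coded by subsets of $I$. So the same property is expressed by a monadic second-order sentence $\theta'$ about the graph of $\pi$. Define
\begin{align*}
x\leq y\ &:\Leftrightarrow\ \exists z(\hd\, z=x\wedge\tl\, z=y\wedge\rf z=x),\\
\pi(x,y,u)\ &:\Leftrightarrow\ \exists z(\hd\, z=x\wedge\tl\, z=y\wedge\rg z=u).
\end{align*}
Let $\theta^*$ say that $\leq$ is the order of a nontrivial atomic Boolean algebra, that the restriction of $\pi$ to atoms is the graph of a bijection from pairs of atoms to atoms, and that $\theta'$ holds when individuals are read as atoms, sets as arbitrary elements, and membership as $\leq$. Item 1 is immediate.

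For item 2 it suffices to show that every set $Y$ of atoms is the set of atoms below some element. The relation $\leq$ is closed, being a continuous image of the compact set $\{z\mid\rf z=\hd\, z\}$. Consider the closed sets $\{x\mid y\leq x\}$ for $y\in Y$, and $\{x\mid x\leq\neg y\}$ for atoms $y\notin Y$. Finite joins of members of $Y$ show that they have the finite intersection property. Any point of their intersection is as required.
\end{proof}

\paragraph{Step 2 (the axioms)}
We use the relation symbols $\rU,\re,\ra,\rJ,\Lambda,\Theta,\rP_0,\rP_1,\rP_2$, together with further relation symbols which we call \emph{function symbols}. These are $\rs,\rt,\hd,\tl,\rf,\rg$ and the following \emph{pair symbols} $\pr{u}{v}$, indexed by pairs of words:
\[\mathsf{dg}:=\pr{1}{1},\qquad \mathsf{sw}:=\pr{\tl}{\hd},\qquad \mathsf{dl}:=\pr{\hd}{(\tl;\tl)},\qquad \mathsf{k}_h:=\pr{(\hd;h)}{(\tl;\hd)},\]
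where $h\in\{1,\hd,\tl,\rf,\rg\}$. We abbreviate
\[X:=\dm{\rP_0}\top,\qquad N:=[\rP_1]\bot,\qquad Q:=\dm{\rP_2}\top,\qquad E:=\dm{\mathsf{dg}\cv}X,\]
\[M:=N\wedge\dm{\Lambda}\top,\qquad L:=N\wedge\dm{\rJ}\top,\qquad \varphi\dn:=\dm{\re\cv}(N\wedge\varphi).\]
A \emph{name} of a point $x$ is a point $c\in N$ with $c\mathrel{\re}x$. Thus $\varphi\dn$ holds at $x$ iff some name of $x$ satisfies $\varphi$. The formulas $X,Q,E$ are $\Sigma_1$, the formulas $N,M,L$ are $\Sigma_2$, and $\varphi\dn$ is $\Sigma_2$ whenever $\varphi$ is.

Let $\Gamma$ be the following finite set of axioms.
\begin{enumerate}[label=(A\arabic*)]
\item $1\sqsubseteq\rU$,\ \ $\rU\cv\sqsubseteq\rU$,\ \ $\rU;\rU\sqsubseteq\rU$,\ \ and $R\sqsubseteq\rU$ for every symbol $R$.
\item $1\sqsubseteq h;h\cv$,\ \ $h\cv;h\sqsubseteq 1$,\ \ and $X?;h\sqsubseteq h;X?$, for every function symbol $h$.
\item $X?;\rU;X?\sqsubseteq\hd\cv;X?;\tl$,\ \ and, for every pair symbol, $X?;\pr{u}{v};\hd\sqsubseteq u$ and $X?;\pr{u}{v};\tl\sqsubseteq v$.
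\item $\rs;\rt\sqsubseteq\rt;\rs$,\ \ and, for $h\in\{\rs,\rt\}$,
\[M?;\Theta;h\sqsubseteq\Theta\qquad\text{and}\qquad M?;\re;\ra\cv;\re\cv;M?;\Lambda;h\sqsubseteq\Lambda.\]
\item $\displaystyle M\wedge[\Theta]q\to\dm{\Lambda}\Big(q\wedge\bigwedge_{i=1}^3\big((\dm{\rs}p_i\wedge\dm{\rt}p_i)\vee(\dm{\rs}\neg p_i\wedge\dm{\rt}\neg p_i)\big)\Big)$.
\item $L?;\re;\tl;\hd\cv;\re\cv;L?;\rJ\sqsubseteq\rJ;\ra$.
\end{enumerate}
All of them are $\Pi_2$: axiom (A5) has a $\Sigma_2$ antecedent and a $\Sigma_1$ consequent, and Lemma \ref{lem:incl} applies to the others. Let $B$ be the conjunction of the following variable-free formulas, which are \emph{not} among the axioms.
\begin{enumerate}[label=(B\arabic*)]
\item $\dm{\Theta\cv}M\wedge\dm{\Lambda\cv}\top\to(\dm{\rs}Q\dn\leftrightarrow\neg\dm{\rt}Q\dn)$.
\item $\dm{\rJ\cv}L\to M\dn$.
\item $X\to E\vee L\dn\vee\dm{\mathsf{sw}}L\dn$.
\end{enumerate}
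Note that $B$ is a Boolean combination of $\Sigma_2$ formulas.

\begin{definition}
A \emph{host} is a space which validates $\Gamma$ and $B$, and in which $\rU$ is the universal relation and $X\neq\varnothing$.
\end{definition}

In a host, every function symbol denotes a continuous total function which preserves the closed set $X$, by (A2). By (A3), $X$ is a pairing space, and for $z\in X$ the maps $\hd$ and $\tl$ send the point $\pr{u}{v}(z)$ to $u(z)$ and $v(z)$ respectively.

\paragraph{Step 3 (excluding infinite chains)}

\begin{lemma}\label{lem:chain}
A host contains no infinite sequence $k_0\mathrel{\ra}k_1\mathrel{\ra}k_2\cdots$ of (not necessarily distinct) points of $M\dn$.
\end{lemma}
\begin{proof}
Suppose that the host $S$ contains one, and choose a name $c_i\in M$ of each $k_i$. Put
\[F_i:=\Theta[c_0]\cap\Lambda[c_i],\qquad F:=\Theta[c_0]\cap\Lambda[S].\]
The set $F$ is closed and includes every $F_i$. By (A4), the maps $\rs$ and $\rt$ commute, and both send $F_i$ into $F_{i+1}$.

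A \emph{colouring} is a continuous map $\gamma$ from $S$ to a finite set. Call it \emph{proper on} $G\subseteq S$ if $\gamma(\rs w)\neq\gamma(\rt w)$ for all $w\in G$. By (B1), $\rs w\neq\rt w$ for every $w\in F$. Choose a clopen set $b_w$ which contains $\rs w$ and not $\rt w$. Finitely many of the open sets $\rs\cv[b_w]\setminus\rt\cv[b_w]$ cover $F$. Colouring each point by its membership in the corresponding sets $b_w$, we obtain a colouring which is proper on $F$, and hence on every $F_i$.

\smallskip
\emph{Claim.} If $m\geq 8$ and some colouring with at most $m$ colours is proper on $F_{i+1}$, then some colouring with at most $m-1$ colours is proper on $F_i$.
\smallskip

This is the reduction of \cite{CV}. Write the colours of the given colouring $\gamma$ as bit strings of length $\lceil\log_2m\rceil$. For $v\in S$, let $j$ be the first position in which $\gamma(\rs v)$ and $\gamma(\rt v)$ differ, or $j=1$ if there is none. Put $\gamma'(v):=(j,\epsilon)$, where $\epsilon$ is the $j$th bit of $\gamma(\rs v)$. Then $\gamma'$ is continuous and has at most $2\lceil\log_2m\rceil<m$ colours. Let $w\in F_i$, and suppose that $\gamma'(\rs w)=\gamma'(\rt w)=(j,\epsilon)$. Since $\rs w\in F_{i+1}$, the strings $\gamma(\rs\rs w)$ and $\gamma(\rt\rs w)$ do differ in position $j$. So the $j$th bit of $\gamma(\rt\rs w)$ is $1-\epsilon$. But the $j$th bit of $\gamma(\rs\rt w)$ is $\epsilon$, and $\rs\rt w=\rt\rs w$. This contradiction proves the claim.

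For large $i$ we have a colouring with at most $8+i$ colours which is proper on $F_i$. Applying the claim $i$ times gives a colouring $\gamma\colon S\to\{0,1\}^3$ which is proper on $F_0$. Let $p_1,p_2,p_3$ be the clopen sets given by its three bits. The closed sets $\Theta[c_0]$ and $\{w\in\Lambda[c_0]\mid\gamma(\rs w)=\gamma(\rt w)\}$ are disjoint. Let $q$ be a clopen set which includes the first and misses the second. Under this valuation (A5) fails at $c_0$, a contradiction.
\end{proof}

\paragraph{Step 4 (equality and quantifiers)}

\begin{lemma}\label{lem:eq}
In a host, a point $z\in X$ satisfies $E$ iff $\hd\, z=\tl\, z$.
\end{lemma}
\begin{proof}
If $z$ satisfies $E$, then $z=\mathsf{dg}(x)$ for some $x\in X$, and $\hd\, z=x=\tl\, z$.

For the converse, we first show that no $z\in X$ with $\hd\, z=\tl\, z$ has a name $c\in L$. If it had, then $c$ would be related to itself by $L?;\re;\tl;\hd\cv;\re\cv;L?$. By (A6), for every $k'\in\rJ[c]$ there would be some $k\in\rJ[c]$ with $k\mathrel{\ra}k'$. The set $\rJ[c]$ is closed, and it is nonempty because $c\in L$. Hence, for every $m$, the set
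\[\{(k_i)_{i<\omega}\in\rJ[c]^\omega\mid k_i\mathrel{\ra}k_{i+1}\text{ for all }i<m\}\]
is closed and nonempty. By compactness, these decreasing sets have a common element, which is an infinite $\ra$-chain in $\rJ[c]$. Since $\rJ[c]\subseteq M\dn$ by (B2), this contradicts Lemma \ref{lem:chain}.

Now let $\hd\, z=\tl\, z$. The same equation holds for $\mathsf{sw}(z)$. So neither $z$ nor $\mathsf{sw}(z)$ satisfies $L\dn$, and (B3) shows that $z$ satisfies $E$.
\end{proof}

We write first-order formulas with de Bruijn indices \cite{deBruijn}. They are built by $\neg$, $\wedge$ and $\exists$ from atoms $h(x_i)=x_j$, where $i<j$ and $h\in\{1,\hd,\tl,\rf,\rg\}$. A formula $\exists\varphi$ holds of a sequence $(z_0,z_1,\dots)$ iff $\varphi$ holds of $(x,z_0,z_1,\dots)$ for some $x$. Every first-order sentence about pairing spaces can effectively be put in this form: unnest the terms, replace each atom $h(y)=y'$ by $\exists x(x=y\wedge h(x)=y')$, and rename the variables. We assume that $\theta^*$ is so written. Define a variable-free modal formula $\varphi^t$ by
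\[(h(x_i)=x_j)^t:=\dm{\tl^{\,i};\mathsf{dl}^{\,j-i-1};\mathsf{k}_h}E,\qquad (\exists\varphi)^t:=\dm{\tl\cv}(X\wedge\varphi^t),\]
and by letting $(\cdot)^t$ commute with $\neg$ and $\wedge$. For $z\in X$, put $z_i:=\hd(\tl^{\,i}z)$.

\begin{lemma}\label{lem:fo}
In a host, a point $z\in X$ satisfies $\varphi^t$ iff $\varphi$ holds of $(z_0,z_1,\dots)$ in the pairing space $X$.
\end{lemma}
\begin{proof}
By induction on $\varphi$. Applying $\tl$ to a point deletes entry $0$ of its sequence, and applying $\mathsf{dl}$ deletes entry $1$. So the image $y$ of $z$ under $\tl^{\,i};\mathsf{dl}^{\,j-i-1}$ has $y_0=z_i$ and $y_1=z_j$. The maps $\hd$ and $\tl$ send $\mathsf{k}_h(y)$ to $h(z_i)$ and $z_j$ respectively, and Lemma \ref{lem:eq} settles the atomic case. The Boolean cases are clear. Finally, since $(\hd,\tl)$ maps $X$ onto $X^2$, the sequences of the points $z'\in X$ with $\tl\, z'=z$ are exactly the sequences $(x,z_0,z_1,\dots)$ with $x\in X$.
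\end{proof}

For a second-order sentence $\theta$, let
\[\psi_\theta:=\dm{\rU}(X\wedge(\theta^*)^t)\wedge[\rU]B.\]
This formula has no variables, but its alternation depth depends on $\theta$. To bound it, take a variable $p_\varphi$ for every subformula $\varphi$ of $\theta^*$. Put $\varphi^\circ:=\varphi^t$ for atomic $\varphi$, and
\[(\neg\varphi)^\circ:=\neg p_\varphi\dn,\qquad(\varphi\wedge\chi)^\circ:=p_\varphi\dn\wedge p_\chi\dn,\qquad(\exists\varphi)^\circ:=\dm{\tl\cv}(X\wedge p_\varphi\dn).\]
Let $\Delta_\theta$ be the formula $X\to\bigwedge_\varphi(p_\varphi\dn\leftrightarrow\varphi^\circ)$, and let
\[\psi'_\theta:=\dm{\rU}(X\wedge p_{\theta^*}\dn)\wedge[\rU](B\wedge\Delta_\theta).\]
Since $B\wedge\Delta_\theta$ is a Boolean combination of $\Sigma_2$ formulas, $\psi'_\theta$ is $\Pi_3$. By induction on $\varphi$, for every valuation on a host,
\begin{equation}\label{eq:delta}
\Delta_\theta\text{ holds everywhere}\quad\text{iff}\quad p_\varphi\dn\text{ and }\varphi^t\text{ agree on }X\text{ for every subformula }\varphi\text{ of }\theta^*.
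\end{equation}

\begin{proposition}\label{prop:sound}
If $\psi_\theta$ or $\psi'_\theta$ is satisfiable in a space $S$ which validates $\Gamma$, then $\theta$ has a model of size at most $|S|$.
\end{proposition}
\begin{proof}
Let the formula hold at $x$. By (A1), $\rU[x]$ is a closed invariant set on which $\rU$ is universal. It is therefore a host. Some point of its pairing space satisfies $(\theta^*)^t$; in the case of $\psi'_\theta$ this follows from \eqref{eq:delta}. Now apply Lemmas \ref{lem:fo} and \ref{lem:star}.
\end{proof}

\paragraph{Step 5 (existence of hosts)}
We first construct the graphs which will satisfy both (A5) and (B1). Given a closed edge relation on a Stone space $V$, let $V^{(j)}\subseteq V^j$ be the closed set of walks with $j$ vertices. On walks, let $\rs$ delete the last vertex and $\rt$ the first, both fixing the empty walk. A map $\gamma$ on $V^{(j)}$ is \emph{good} if $\gamma(\rs w)\neq\gamma(\rt w)$ for all $w\in V^{(j+1)}$.

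\begin{lemma}\label{lem:borsuk}
For every $d\geq 1$ there is a Stone space $V_d$ with a closed edge relation such that:
\begin{enumerate}
\item some set $H_d\subseteq V_d$ contains exactly one end of every edge;
\item no continuous map $V_d^{(d)}\to\{0,1\}^3$ is good.
\end{enumerate}
\end{lemma}
\begin{proof}
We start with a topological version of the arc colouring argument of \cite{HE}. Let $j\geq1$, and let $C_1,\dots,C_m$ be the colour classes of a good continuous map on $V^{(j+1)}$. If $w,w'\in V^{(j+1)}$ and $\rt w=\rs w'$, then $w=\rs w''$ and $w'=\rt w''$ for some $w''\in V^{(j+2)}$, so $w$ and $w'$ have different colours. Hence the closed sets $\rs[C_i]$ and $\rt[C_i]$ are disjoint. Choose a clopen set $b_i\subseteq V^{(j)}$ which includes the first and misses the second. Then $v\mapsto\{i\mid v\in b_i\}$ is a good continuous map on $V^{(j)}$ with at most $2^m$ values.

Put $m_1:=8$ and $m_{j+1}:=2^{m_j}$. Let $V_d$ be the Cantor space, and let $\nu$ be a continuous map of $V_d$ onto the unit sphere of dimension $m_d$. Join $x$ and $y$ iff $\nu(x)=-\nu(y)$. For item 1, let $H_d$ consist of those $x$ for which the first nonzero coordinate of $\nu(x)$ is positive.

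If item 2 failed, then $d-1$ applications of the first paragraph would give a partition of $V_d$ into at most $m_d$ clopen sets, none containing an edge. Their images under $\nu$ would be closed sets which cover the sphere and contain no antipodal pair. This contradicts the Lusternik--Schnirelmann theorem \cite[Theorem 2.1.1]{Matousek}: whenever the $m$-dimensional sphere is covered by $m+1$ closed sets, one of them contains an antipodal pair.
\end{proof}

\begin{lemma}\label{lem:host}
For every infinite set $I$ there is a host whose pairing space is $X_I$, in which $M\neq\varnothing$, and in which every subset of $X$ is the truth set of $p\dn$ for some clopen value of $p$.
\end{lemma}
\begin{proof}
Put $X:=X_I$. The host is the topological sum $S$ of $X$ and three further Stone spaces $K$, $W$ and $\beta N$. Here $\beta$ denotes the space of ultrafilters on a set.

\emph{The space $K$.} Fix a well-order $<$ of $X$. Let $T$ be the set of finite strictly decreasing sequences in $X$, and put $K:=\beta T$. For $\rho\in T$, let $K_\rho$ be the nonempty clopen set of ultrafilters containing the set of all extensions of $\rho$. Given $k\in K$, the sequences $\rho$ with $k\in K_\rho$ form a chain under extension. This chain contains the empty sequence, and it is finite because $<$ is well founded. Let $d(k)$ be the length of its last member.

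Let $\ra\colon K\to K$ be the continuous extension of the map which deletes the first entry of a sequence and fixes the empty sequence. If $k\in K_{(x)}$, then $\ra k\in K_\rho$ iff $x\rho\in T$ and $k\in K_{x\rho}$. Therefore
\begin{equation}\label{eq:depth}
d(k)\geq 1\quad\text{implies}\quad d(\ra k)=d(k)-1.
\end{equation}
Moreover,
\begin{equation}\label{eq:prefix}
x>y>y'\quad\text{implies}\quad K_{(y,y')}\subseteq\ra[K_{(x,y)}].
\end{equation}
Indeed, a preimage of $k'\in K_{(y,y')}$ is obtained by pushing $k'$ forward along the map which prefixes $x$ to the extensions of $(y,y')$.

\emph{The space $W$.} For $d\geq1$, let $W_d$ be the sum of $V_d^{(0)},\dots,V_d^{(d+1)}$. Let $W$ be the one-point compactification, by a point $\infty$, of the sum of the $W_d$. Write $|w|$ for the number of vertices of a walk $w$. The maps $\rs$ and $\rt$ commute and preserve each $W_d$, so they extend continuously to $W$ by fixing $\infty$. Let $H$ be the set of nonempty walks $w\in W_d$, for any $d$, whose first vertex lies in $H_d$.

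\emph{The names.} Let $N$ contain one new element $\hat x$ for every $x\in X\cup K\cup W$. The elements of $N$ are isolated points of $S$, and the closure of every subset of $N$ is clopen.

\emph{The relations.} Let $\rU$ be universal, and let $\ra$ denote the graph of the map above. Let $\rP_0,\rP_1,\rP_2$ be the identity relations on $X$, on $S\setminus N$, and on the closure of $\{\hat w\mid w\in H\}$ respectively. Then the formulas $X$ and $N$ define the sets so named. On $X$, let $\pr{u}{v}$ send $z$ to $(\hd,\tl)\cv(u(z),v(z))$. Extend the function denoted by each function symbol to $S$ by the identity. Finally, prescribe
\[\begin{array}{ll}
\re[\hat x]:=\{x\} & \text{for } x\in X\cup K\cup W,\\[2pt]
\rJ[\hat z]:=K_{(\hd\, z,\,\tl\, z)} & \text{for } z\in X\text{ with }\hd\, z>\tl\, z,\\[2pt]
\Theta[\hat k]:=W_{d(k)},\quad \Lambda[\hat k]:=\{w\in W\setminus\{\infty\}\mid |w|>d(k)\}\cup\{\infty\}\quad & \text{for } k\in K\text{ with } d(k)\geq1.
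\end{array}\]
Let $\re,\rJ,\Theta,\Lambda$ be the closures in $S^2$ of the sets of pairs so prescribed. Names are isolated and the prescribed sets are closed, so taking closures adds no pair whose first component is in $N$. It follows that
\[L=\{\hat z\mid z\in X,\ \hd\, z>\tl\, z\},\qquad M=\{\hat k\mid k\in K,\ d(k)\geq1\}\neq\varnothing,\qquad Q\dn=H.\]
Also, $\Lambda[S]$ is included in the closed set consisting of $\infty$ and the walks with $|w|\geq2$. Any $Y\subseteq X$ is the truth set of $p\dn$ when $p$ is the closure of $\{\hat y\mid y\in Y\}$.

\emph{Verification.} Axioms (A1)--(A3) and the first two inclusions of (A4) hold by construction. The last inclusion of (A4) follows from \eqref{eq:depth}, since $\rs$ and $\rt$ delete one vertex and fix $\infty$. For (A5), let $\hat k\in M$ and $d=d(k)$, and let $q\supseteq W_d$. The clopen sets $p_1,p_2,p_3$ define a continuous map $V_d^{(d)}\to\{0,1\}^3$. By Lemma \ref{lem:borsuk}.2, it takes the same value on $\rs w$ and $\rt w$ for some $w\in V_d^{(d+1)}$. This $w$ lies in $\Lambda[\hat k]\cap q$, as required. Axiom (A6) is \eqref{eq:prefix}.

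A point satisfying the antecedent of (B1) is a walk $w$ with $|w|\geq2$. The first vertices of $\rs w$ and $\rt w$ form an edge, so exactly one of $\rs w,\rt w$ lies in $H$. Formula (B2) holds because $d(k)\geq2$ for $k\in K_{(x,y)}$. The three disjuncts of (B3) cover the cases $\hd\, z=\tl\, z$, $\hd\, z>\tl\, z$ and $\hd\, z<\tl\, z$ respectively; in the first case, $z=\mathsf{dg}(\hd\, z)$ because $(\hd,\tl)$ is injective on $X$.
\end{proof}

\begin{proposition}\label{prop:compl}
If $\theta$ has a model, then there is a host with $M\neq\varnothing$ in which $\psi_\theta$ is valid and $\psi'_\theta$ is satisfiable.
\end{proposition}
\begin{proof}
By Lemma \ref{lem:star}, $X_I\models\theta^*$ for some infinite $I$. Take the host of Lemma \ref{lem:host}. It validates $\psi_\theta$ by Lemma \ref{lem:fo}. Choose each $p_\varphi$ so that $p_\varphi\dn$ defines $X\cap\sem{\varphi^t}$. Then $\psi'_\theta$ holds by \eqref{eq:delta}.
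\end{proof}

\paragraph{Step 6 (one contact relation)}
Simulating several modalities by one goes back to Thomason \cite{Th74}. In a contact space, variable-free formulas cannot distinguish between points. We therefore mark the parts of the space by variables, whose values will be forced by distances.

List the symbols of Step 2 as $R_1,\dots,R_n$. For $0\leq j\leq2n$, put $\ell_j:=4n+2+2j$ and reserve a new variable $u_j$. Put $D:=2\ell_{2n}+4$. We work with a single relation $C$, and write $\Diamond,\Box$ for $\dm{C},[C]$. Define
\[\sigma_j:=\Diamond^{\ell_j+1}u_j,\qquad\sigma:=\sigma_0\wedge\Diamond\sigma_1,\qquad
\lambda:=\bigwedge_j\Diamond^Du_j\wedge\bigwedge_{i\neq j}\Box^D(u_i\to\Box^{\ell_i+\ell_j+2}\neg u_j).\]
Let $\varphi\mapsto\varphi^\sharp$ fix the variables, commute with the Boolean connectives, and satisfy
\begin{align*}
(\dm{R_i}\varphi)^\sharp&:=\Diamond(\sigma_{2i-1}\wedge\Diamond(\sigma_{2i}\wedge\Diamond(\sigma\wedge\varphi^\sharp))),\\
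(\dm{R_i\cv}\varphi)^\sharp&:=\Diamond(\sigma_{2i}\wedge\Diamond(\sigma_{2i-1}\wedge\Diamond(\sigma\wedge\varphi^\sharp))).
\end{align*}
Since $\sigma$ and the $\sigma_j$ are $\Sigma_1$, this translation preserves every $\Sigma_k$ and every $\Pi_k$. The formula $\lambda\wedge\sigma$ is both $\Sigma_2$ and $\Pi_2$. Let $\kappa$ be the conjunction of $1\sqsubseteq C$, $C\cv\sqsubseteq C$ and $C^{D+1}\sqsubseteq C^D$. The axiom of Theorem \ref{thm:main} is the $\Pi_2$ formula
\[\alpha:=\kappa\wedge\Big(\lambda\wedge\sigma\to\big(\textstyle\bigwedge\Gamma\big)^\sharp\Big).\]

Let $Y$ validate $\kappa$, so that $Y$ is a contact space and $C^D$ is an equivalence relation. Suppose that $\lambda\wedge\sigma$ holds at $x$ under a valuation. Then $\lambda$ holds throughout the closed invariant set $C^D[x]$. The \emph{decoded space} is the closed subspace $S:=C^D[x]\cap\sem{\sigma}$ with the closed relations
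\[y\mathrel{R_i}z\quad\text{iff}\quad y\mathrel{C}y'\mathrel{C}z'\mathrel{C}z\text{ for some }y'\in\sem{\sigma_{2i-1}}\text{ and }z'\in\sem{\sigma_{2i}}.\]
Assign arbitrary subsets of $Y$ to the variables other than the $u_j$, and restrict them to $S$. By induction on $\varphi$, using the symmetry of $C$ for the converse diamonds, we have for all $y\in S$:
\begin{equation}\label{eq:sharp}
\varphi^\sharp\text{ holds at }y\text{ in }Y\quad\text{iff}\quad\varphi\text{ holds at }y\text{ in }S.
\end{equation}

\begin{lemma}\label{lem:decode}
If $Y$ validates $\alpha$ and $\lambda\wedge\sigma\wedge\varphi^\sharp$ is satisfiable in $Y$, then $\varphi$ is satisfiable in a space of size at most $|Y|$ which validates $\Gamma$.
\end{lemma}
\begin{proof}
Take the decoded space $S$. Every valuation on $S$ is the trace of a valuation on $Y$ which leaves the $u_j$ unchanged, and $\lambda\wedge\sigma$ holds throughout $S$. Both assertions now follow from \eqref{eq:sharp}.
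\end{proof}

\begin{lemma}\label{lem:encode}
For every nonempty space $(S,R_1,\dots,R_n)$ there is a space $Y_S$ validating $\kappa$ in which $\lambda\wedge\sigma$ is satisfiable, and in which every decoded space is isomorphic to $S$. Consequently, for every $\varphi$:
\begin{enumerate}
\item if $\varphi$ is valid in $S$, then $\lambda\wedge\sigma\to\varphi^\sharp$ is valid in $Y_S$;
\item if $\varphi$ is satisfiable in $S$, then $\lambda\wedge\sigma\wedge\varphi^\sharp$ is satisfiable in $Y_S$.
\end{enumerate}
\end{lemma}
\begin{proof}
The \emph{core} of $Y_S$ is the sum of $S\times\{0,\dots,2n\}$ and of isolated points $o_0,\dots,o_{2n}$. Join $(x,0)$ to every $(x,j)$, join $(x,2i-1)$ to $(y,2i)$ whenever $x\mathrel{R_i}y$, and join $o_j$ to all points of $S\times\{j\}$. Attach to $o_j$ a path of $\ell_j$ further isolated points, called the $j$th \emph{tail}, and let $t_j$ be its last point. Let $C$ be the reflexive and symmetric closure of these edges. It is a closed relation.

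Let $\delta$ denote graph distance. Every $(x,j)$ is within distance $2$ of $o_0$ and within distance $3$ of every $o_i$. Also $3\leq\delta(o_i,o_j)\leq4$ for $i\neq j$, and $\delta(o_0,o_j)=3$ for $j\neq0$. So the core has diameter at most $4$, the space $Y_S$ has diameter at most $D$, and $\kappa$ is valid. The formula $\lambda$ therefore says that the values of the $u_j$ are nonempty, and that
\begin{equation}\label{eq:dist}
\delta(y_i,y_j)\geq\ell_i+\ell_j+3\qquad(i\neq j)
\end{equation}
for every choice of points $y_j\in\sem{u_j}$. This is true when $\sem{u_j}=\{t_j\}$ for all $j$. We show that it is true only then.

Assume \eqref{eq:dist}. Since $\ell_i+\ell_j+3\geq 8n+9>\ell_{2n}+4$, no $y_j$ lies in the core, and no two lie on the same tail. So $y_j$ lies on tail $\tau(j)$ for some permutation $\tau$. The numbers $\epsilon_j:=\ell_{\tau(j)}-\ell_j$ are even and have sum $0$. From $\delta(y_i,y_j)\leq\ell_{\tau(i)}+\ell_{\tau(j)}+4$ we get $\epsilon_i+\epsilon_j\geq-1$, and hence $\epsilon_i+\epsilon_j\geq0$, for $i\neq j$. Summing over all pairs shows that all these sums vanish. As there are at least three indices, every $\epsilon_j$ is $0$, and $\tau$ is the identity. Finally, \eqref{eq:dist} and $\delta(o_0,o_j)=3$ force $y_0=t_0$ and $y_j=t_j$.

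Thus, whenever $\lambda$ holds somewhere, $\sem{\sigma_j}$ consists of the $j$th tail, $o_j$ and $S\times\{j\}$. It follows that $\sem{\sigma}=S\times\{0\}$. The paths from $(x,0)$ through $\sem{\sigma_{2i-1}}$ and $\sem{\sigma_{2i}}$ to $\sem{\sigma}$ are exactly the paths $(x,0),(x,2i-1),(y,2i),(y,0)$ with $x\mathrel{R_i}y$. So the decoded space is isomorphic to $S$. Items 1 and 2 follow from \eqref{eq:sharp}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $\theta^\flat:=\neg(\lambda\wedge\sigma\wedge(\psi'_{\neg\theta})^\sharp)$, which is a $\Sigma_3$ formula. If $\theta^\flat\notin\Log(\alpha)$, then $\neg\theta$ has a model, by Lemma \ref{lem:decode} and Proposition \ref{prop:sound}. Conversely, let $\neg\theta$ have a model, and let $S$ be the host given by Proposition \ref{prop:compl}. By Lemma \ref{lem:encode}, $Y_S$ validates $\alpha$ and refutes $\theta^\flat$. The reduction of $\Log(\alpha)$ to $\Val$ was given in Section \ref{ssec:sol}, and membership in $\Sigma_3$ is decidable.
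\end{proof}

\begin{corollary}\label{cor:noembed}
The models of $\alpha$ form a class of contact algebras which is defined by one first-order sentence, and whose modal logic has no sound and complete r.e.\ calculus. This logic has no computable faithful translation into any logic with an r.e.\ set of theorems, such as first-order logic, a recursively axiomatized modal logic, or higher-order logic with Henkin semantics.
\end{corollary}
\begin{proof}
Apply Theorems \ref{thm:source} and \ref{thm:main}, and recall that $\Val$ is not r.e.
\end{proof}

\begin{remark}
The lower bound also holds over Heyting algebras and over De Morgan algebras, which are among the bases considered in \cite{source}. Add the clopen axioms $p\wedge\neg p\leq\bot$ and $\top\leq p\vee\neg p$, which make the base Boolean, and express symmetry by $\Diamond p\wedge\blacksquare\neg p\leq\bot$. Every other formula $\varphi$ of Step 6 can then be written as $\varphi'\leq\bot$, where $\varphi'$ is the negation normal form of $\neg\varphi$ with $\blacksquare$ in place of $\Box$. For $\varphi\in\Pi_2$ this inequality is clopen-analytic, because negated variables are clopen terms.
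\end{remark}

\section{Examples}\label{sec:ex}

\begin{example}
With de Bruijn indices, the sentence ``$\rf$ has no fixed point'' is $\neg\exists\exists(x_0=x_1\wedge\rf(x_0)=x_1)$. Step 4 translates it into
\[\neg\dm{\tl\cv}\big(X\wedge\dm{\tl\cv}(X\wedge\dm{\mathsf{k}_1}E\wedge\dm{\mathsf{k}_{\rf}}E)\big).\]
On hosts, this variable-free formula therefore expresses that the relation $\rf$ is irreflexive on $X$. Irreflexivity is the standard example of a property with no modal definition on Kripke frames.
\end{example}

\begin{example}
There is a second-order sentence $\theta$ which is valid iff the continuum hypothesis holds (cf.~\cite{Vaananen}). The proof of Theorem \ref{thm:main} is carried out in ZFC. So the $\Sigma_3$ formula $\theta^\flat$ follows from the analytic axiom $\alpha$ iff the continuum hypothesis holds.
\end{example}

\section{A faithful embedding of the $\Pi_3$ consequences}\label{sec:pi3}

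In the present section we show that $\Sigma_3$ cannot be replaced by $\Pi_3$ in Theorem \ref{thm:main}, and hence not by any lower level either. The proof extends the flattification of \cite[Section 3, Step 5]{source} with predicates for points.

\begin{theorem}\label{thm:pi3}
From a $\Pi_3$ formula $\varphi$ one can compute a first-order sentence $\varphi^\dagger$, in the language of subordination algebras with additional unary predicates, such that a subordination algebra validates $\varphi$ iff all its expansions satisfy $\varphi^\dagger$. Hence $\Log(\Gamma')\cap\Pi_3$ is r.e.\ for every r.e.\ set $\Gamma'$ of clopen-analytic inequalities.
\end{theorem}
\begin{proof}
We treat the propositional variables as first-order variables over the algebra.

First let $\psi$ be $\Sigma_1$. The condition $\sem{\psi}\subseteq b$ is atomic if $\psi$ is a Boolean term. In general it is first-order, by the following equivalences, in which $b,c,c'$ range over the algebra:
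\[\begin{array}{lcl}
\sem{\psi\vee\psi'}\subseteq b&\text{iff}&\sem{\psi}\subseteq b\ \&\ \sem{\psi'}\subseteq b,\\
\sem{\psi\wedge\psi'}\subseteq b&\text{iff}&\exists c\,\exists c'(\sem{\psi}\subseteq c\ \&\ \sem{\psi'}\subseteq c'\ \&\ c\wedge c'\leq b),\\
\sem{\dm{R}\psi}\subseteq b&\text{iff}&\exists c(\sem{\psi}\subseteq c\ \&\ c\prec b),\\
\sem{\dm{R\cv}\psi}\subseteq b&\text{iff}&\exists c(\sem{\psi}\subseteq c\ \&\ \neg b\prec\neg c).
\end{array}\]
In the last three lines, the witnesses are obtained by separating the closed set $\sem{\psi}$ from the closed sets $\sem{\psi'}\setminus b$, $R[\neg b]$ and $R\cv[\neg b]$ respectively.

A point $x$ of the dual space is an ultrafilter, that is, a unary predicate subject to a first-order condition. Since $\sem{\psi}$ is closed, $x$ satisfies $\psi$ iff $\forall b(\sem{\psi}\subseteq b\Rightarrow b\in x)$.

A $\Sigma_2$ formula has the form $\psi(\chi_1,\dots,\chi_m)$, where the $\chi_i$ are $\Pi_1$ and $\psi(q_1,\dots,q_m)$ is built from the $q_i$ by $\wedge$, $\vee$ and diamonds. These operations commute with directed unions, and each $\sem{\chi_i}$ is the directed union of its clopen subsets. So $x$ satisfies the formula iff there are $c_1,\dots,c_m$ with $\sem{\neg\chi_i}\subseteq\neg c_i$ such that $x$ satisfies $\psi(c_1,\dots,c_m)$. Thus truth of a $\Sigma_2$ or $\Pi_2$ formula at $x$ is a first-order property of $x$.

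Finally, $x\mathrel{R}y$ iff $\forall b\,\forall c(c\in y\ \&\ c\prec b\Rightarrow b\in x)$. The formula $\neg\varphi$ is built from $\Pi_2$ formulas by $\wedge$, $\vee$ and diamonds. Introduce one predicate for the point of evaluation and one for the witness of each of these diamonds. Their existential quantifiers can be moved to the front, so satisfiability of $\neg\varphi$ is expressed by a first-order sentence preceded by existential quantifiers over unary predicates. Let $\varphi^\dagger$ be the negation of that first-order sentence.

For the last assertion, $\varphi\in\Log(\Gamma')$ iff $\varphi^\dagger$ is a first-order consequence of the correspondents of $\Gamma'$. Apply Theorem \ref{thm:source} and G\"odel's completeness theorem.
\end{proof}

\section{The complexity of correspondence and of slanted canonicity}\label{sec:chagrova}

In the present section we apply the construction of Section \ref{sec:main} to the properties for which \cite{source} and \cite{DRP} give syntactic sufficient conditions.

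\begin{theorem}\label{thm:chagrova}
For inequalities in the language of Boolean algebras with one subordination relation, each of the following properties is many-one equivalent to $\Val$:
\begin{enumerate}[label=(\alph*)]
\item defining the same class of subordination algebras as some first-order sentence;
\item defining the same class of subordination algebras as some clopen-analytic inequality;
\item being slanted canonical.
\end{enumerate}
\end{theorem}
\begin{proof}
Property (c) has the form \eqref{eq:levy}. So has (a). Indeed, there are only countably many first-order sentences, so if each of them disagrees with the inequality on some algebra, then one $V_\xi$ contains counterexamples to all of them. Thus (a) holds iff every $V_\xi$ as in \eqref{eq:levy} satisfies ``some sentence agrees with the inequality on all subordination algebras''. The same argument applies to (b). This gives the reductions to $\Val$.

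For the converse, given $\theta$, compute a second-order sentence $\eta$ which says that the domain has more than $2^{\aleph_0}$ elements and that some subset of it carries a model of $\neg\theta$. Then $\eta$ has a model iff $\theta\notin\Val$. Put
\[\alpha_\theta:=\alpha\wedge(\lambda\wedge\sigma\to\psi_\eta^\sharp).\]
By Theorem \ref{thm:source}, (b) implies (a). So it suffices to show that $\alpha_\theta$ has (b) and (c) if $\theta\in\Val$, and has neither (a) nor (c) otherwise.

Let $\theta\in\Val$. By Lemma \ref{lem:decode} and Proposition \ref{prop:sound}, $\lambda\wedge\sigma$ is not satisfiable in any space which validates $\alpha_\theta$. So $\alpha_\theta$ defines the same class as the $\Pi_2$ formula $\kappa\wedge\neg(\lambda\wedge\sigma)$, which implies it propositionally. This proves (b).

For (c), it is enough to show that $\kappa$ and $\neg(\lambda\wedge\sigma)$ are slanted canonical. For $\kappa$ this follows from Lemma \ref{lem:incl}. Suppose that $\lambda\wedge\sigma$ holds at $x$ when arbitrary sets are assigned to the $u_j$. Its $\Sigma_1$ conjuncts are positive in the $u_j$ and need only finitely many witnesses, and its other conjuncts are negative in the $u_j$. So we may assume that the sets $\sem{u_j}$ are finite. The negative conjuncts say that, for $i\neq j$, the set $\sem{u_i}\times\sem{u_j}$ misses the closed relation
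\[\{(y,z)\mid y\in C^D[x]\text{ and }z\in C^{\ell_i+\ell_j+2}[y]\}.\]
This remains true for sufficiently small clopen neighbourhoods of these finite sets. Hence $\lambda\wedge\sigma$ is satisfiable by a valuation, which proves (c).

Now let $\theta\notin\Val$, and let $S$ be the host given for $\eta$ by Proposition \ref{prop:compl}. By Lemma \ref{lem:encode}, $Y_S$ validates $\alpha_\theta$, and $\lambda\wedge\sigma$ is satisfiable in $Y_S$. Choose $c\in M$. Assign the set $Q\dn$ to $p_1,p_2,p_3$ and the set $\Theta[c]$ to $q$. By (B1), axiom (A5) fails at $c$ under this assignment. By \eqref{eq:sharp}, $\alpha$ fails in $Y_S$ under an assignment of arbitrary sets, so (c) fails.

Suppose that (a) holds. The formula $\neg(\lambda\wedge\sigma)$ also has a correspondent, by Theorem \ref{thm:source}. So a countable elementary substructure of the algebra of $Y_S$ validates $\alpha_\theta$ and refutes $\neg(\lambda\wedge\sigma)$. Its space has at most $2^{\aleph_0}$ points, and $\lambda\wedge\sigma\wedge\psi_\eta^\sharp$ is satisfiable in it. By Lemma \ref{lem:decode} and Proposition \ref{prop:sound}, $\eta$ has a model of size at most $2^{\aleph_0}$. This contradicts the choice of $\eta$.
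\end{proof}

\section{Conclusions}\label{sec:concl}

On subordination algebras, a first-order correspondent does not bring an axiomatization with it. Modal formulas quantify over the points of the dual space, and one analytic axiom suffices to turn the compactness of that space into full second-order strength. For the programme of \cite{source}, this draws a boundary. Over Boolean algebras, effective and faithful reasoning from any r.e.\ set of clopen-analytic axioms is possible for conclusions up to $\Pi_3$, and in general impossible for $\Sigma_3$ conclusions. Moreover, by Theorem \ref{thm:chagrova}, no extension of the correspondence algorithm can succeed on exactly the inequalities which have a first-order correspondent. We mention two questions which remain open.

\paragraph{Closure rules and familiar theories} The axiom $\alpha$ was designed for the reduction, and our lower bound concerns conclusions with nested modalities. It does not affect the derivability of one norm from others, which is a first-order consequence problem for every clopen-analytic axiom. We do not know whether the lower bound can be reached by axioms whose correspondents are quantifier-free closure rules, such as those traditionally studied in input/output logic.

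\paragraph{Bases without negation} Our proofs use complements of clopen sets. It would be interesting to know whether the same complexity arises for the positive language on distributive lattices with a subordination relation.

\end{document}
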